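# Flat-Kernel Blurring Stops in O(N^{31/9}) Iterations in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Abstract—**The blurring process repeatedly moves every data point to the average of the points around it. For the flat kernel in a Euclidean space of any fixed dimension, it is proved that N equally weighted points reach a fixed point within O(N^{31/9}) iterations. The best published bound in dimensions above one is O(N⁴), and the best lower bound is cubic. No assumption is made on the spacing or the extent of the data. Weighted data obey the same bound, with N replaced by the ratio of the total weight to the least weight. When separated groups of points never rejoin, the exponent improves to the optimal value three.**

Index Terms—**Mean shift, blurring process, Hegselmann–Krause model, termination time, compensated integrability.**

## I. Introduction

Consider points $x_1,\dots,x_N$ of $R^d$ with weights $w_i$, scaled so that the least weight is 1, and let $M$ be their total weight. For the flat kernel of radius one, the *sample mean* at $x$ is

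$$m(x)=\frac{\sum_{|x_j-x|\le1}w_jx_j}{\sum_{|x_j-x|\le 1}w_j}.\tag{1}$$

An iteration of the *blurring process* replaces all the $x_i$ by $m(x_i)$ at once. Points that land on the same position stay together, so we merge them and add their weights. Other radii reduce to this one by scaling.

The process goes back to Fukunaga and Hostetler [1]. Cheng [2, Theorem 4] proved finite termination for truncated kernels, provided that distinct points always keep a minimum distance. His bound depends on that distance, the radius of the data, and the dimension. For the flat kernel the proviso is unnecessary; see Yamasaki and Tanaka [3].

With equal weights, (1) is also the Hegselmann–Krause model [4]. On the line it stops in $O(N^3)$ iterations [5], [6]. In higher dimensions the bound went from $O(N^{10}d^2)$ [5] to $O(N^8)$ [7], and then to Martinsson's $O(N^4)$ [8]. The quadratic lower bound of [9] was recently raised to $\Omega(N^3)$ in [10], where the cubic order is conjectured to be correct in higher dimensions too.

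We prove that the process (1) stops within $C_dM^{31/9}$ iterations, where $C_d$ depends only on $d$. For equal weights $M=N$, so the exponent in each fixed dimension lies between $3$ and $31/9=3.44\ldots$. We obtain the conjectured cubic bound only for runs in which separated groups never rejoin.

Section II bounds three sums over the whole run and treats that special case. Section III estimates the local stress in one iteration. Section IV contains the main step: a heavy isolated point cannot acquire a very close neighbor without a large increase of Cheng's objective function. Section V shows that a long run needs many such events and deduces the bound.

## II. Blurring as Dissipation

### A. Notation

We write $f\lesssim g$, or $f=O(g)$, when $f\le Cg$ with $C$ depending only on $d$. From now on $M$ is merely an upper bound on the total weight, so it may be assumed large. All weights are at least 1.

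We may also assume that the data have diameter at most $M-1$. Indeed, start with one block per point, and unite two blocks whenever their convex hulls are within distance one. A block of $k$ points has diameter at most $k-1$. The final blocks stay inside their hulls and never interact, so each can be treated alone.

**Definition 1.** *Let $r_{ij}=|x_i-x_j|$. Points $i,j$ are* neighbors *if $r_{ij}\le1$, the case $i=j$ included. Put $a_{ij}=w_iw_j$ for neighbors and $a_{ij}=0$ otherwise, and*

$$b_{ij}=a_{ij}(1-r_{ij}^2),\qquad p_i=\sum_ja_{ij},\qquad v_i=m(x_i)-x_i.$$

*With double sums taken over ordered pairs, define*

$$V=\sum b_{ij},\quad B=\sum_{i\ne j}b_{ij},\quad E=\sum a_{ij}r_{ij}^2,\quad Q=\sum p_i|v_i|^2,\quad F=\sum p_i|v_i|.$$

*A point is* active *if it has a neighbor other than itself, and* attached *if such a neighbor is closer than $0.01$. The* inertia *of a set $\mathcal U$ of points is $I(\mathcal U)=\sum_{i\in\mathcal U}w_i^2$, and $I$ alone denotes the inertia of the active points. An iteration is* regular *if no points merge in it.* □

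The quantities of iteration $t$ refer to the data at time $t$. A prime marks a value after the shift and before merging. Fewer than $M$ iterations are irregular. Inactive points do not move, so data without active points form a fixed point.

The function $V\le M^2$ is the objective of [2, Theorem 5], built from the Epanechnikov shadow. Since $p_iv_i=\sum_ja_{ij}(x_j-x_i)$, any vectors $g_i$ satisfy

$$\sum_ip_i\langle g_i,v_i\rangle=-\frac12\sum_{i,j}a_{ij}\langle g_i-g_j,x_i-x_j\rangle.\tag{2}$$

When $g_i=\nabla\varphi(x_i)$, we denote the double sum by $\Gamma(\varphi)$. Its terms are nonnegative for convex $\varphi$. We shall often use $\psi(z)=(1+|z|^2)^{1/2}$. Its gradient has norm at most 1, and the eigenvalues of its Hessian lie in $[\psi^{-3},1]$.

**Example 1.** Place weights $w,1,1$ at $0$, $1/w$, $1+1/w$ on the line. In the next iteration the middle point stays still and the heavy point moves by $1/(w^2+w)$. This is the slow joint used in [9], and it explains why inertia is measured by squared weights. □

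**Claim 1.** In a regular iteration, if $i\neq j$ are neighbors, then one of them has a neighbor at distance greater than $1/2$. Consequently, $\Gamma(\psi(\cdot-x_i))\ge1/50$ for every active $i$.

**Proof.** The two points have different images, so some $l$ is a neighbor of exactly one of them, say $j$. Then $r_{ij}+r_{jl}>1$. The resulting pair of length greater than $1/2$ lies within distance 2 of both $x_i$ and $x_j$, and it contributes at least $5^{-3/2}/4$ to $\Gamma$. □

### B. Three Sums

The monotonicity of $V$ is known [11], [8], [3]. We need it in the following form.

**Lemma 1.** *The numbers $s_{ij}=b'_{ij}-a_{ij}(1-r_{ij}'^2)$ are nonnegative, and $Q+\sum s_{ij}\lesssim V'-V$.*

**Proof.** Nonnegativity is immediate. By (2) with $g_i=v_i$,

$$V'-V-\sum s_{ij}=4Q-\sum a_{ij}|v_i-v_j|^2=\sum a_{ij}|v_i+v_j|^2=:G.\tag{3}$$

Partition $R^d$ into congruent half-open cubes of diameter $1/2$, called *cells*. Let $\mu_i$ be the total weight in the cell of $x_i$. The pairs within a common cell give $G\ge2\sum\mu_iw_i|v_i|^2$.

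The neighbors $j$ of $i$ with $\mu_j\le\mu_i$ have total weight $O(\mu_i)$. These pairs therefore contribute $O(G)$ to $Q=\sum a_{ij}|v_i|^2$. For the other pairs use $|v_i|^2\le2|v_i+v_j|^2+2|v_j|^2$ and exchange $i$ and $j$. □

To localize $V$, put $\rho_i=\sum_jb_{ij}$ and $\nu=\sum\rho_i\delta_{x_i}$. This measure has mass $V$ and is unaffected by merging.

**Lemma 2.** *Let $\varphi$ be twice continuously differentiable, with $0\le\varphi\le\Lambda M$, $|\nabla\varphi|\le\Lambda$, and $\|\nabla^2\varphi\|\le\Lambda$ on the convex hull of the data. Then*

$$\int\varphi\,d(\nu'-\nu)\le-\tfrac12\Gamma(\varphi)+O\big(\Lambda\sqrt{EQ}+\Lambda M(V'-V)\big).\tag{4}$$

**Proof.** With $\varphi_i=\varphi(x_i')$, the left side equals

$$\sum(\rho_i'-\rho_i)\varphi_i+\sum\rho_i\big(\varphi(x_i')-\varphi(x_i)\big).$$

We have $b'_{ij}-b_{ij}\le s_{ij}+2a_{ij}\langle x_j-x_i,v_i-v_j\rangle$. Hence the first sum is at most

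$$\Lambda M\sum s_{ij}+4\sum p_i|v_i|^2\varphi_i+2\sum a_{ij}\langle x_j-x_i,v_i\rangle(\varphi_j-\varphi_i).$$

Neighbors satisfy $|\varphi_j-\varphi_i|\le3\Lambda$, and $\sum a_{ij}r_{ij}|v_i|\le\sqrt{EQ}$. By Lemma 1, all three terms fit into the error in (4).

The second sum is at most $\sum\rho_i\langle\nabla\varphi(x_i),v_i\rangle+\Lambda Q$. Since $p_i-\rho_i=\sum_ja_{ij}r_{ij}^2$, replacing $\rho_i$ by $p_i$ costs at most $\Lambda\sqrt{EQ}$. Now apply (2). □

**Lemma 3.** *Summed over the run,*

$$\sum Q\lesssim M^2,\qquad\sum E\lesssim M^4,\qquad\sum_{\rm regular}I\lesssim M^5.\tag{5}$$

*In particular, the process terminates.*

**Proof.** The first bound follows from Lemma 1. Put the origin in the initial hull and take $\varphi=|x|^2/(2M)$, so that $\Lambda=1$ and $\Gamma(\varphi)=E/M$. Summing (4) over any initial segment gives $\sum E\lesssim M^4+M^2(\sum E)^{1/2}$. This proves the second bound, and with it $\sum\sqrt{EQ}\lesssim M^3$.

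For the third we use a pair functional modeled on the interaction Morawetz functional of [12]. Take $\varphi=\psi*(\nu+\nu')$ and $\Lambda=2M^2$. The left side of (4) is then the increment of

$$\iint\psi(y-z)\,d\nu(y)\,d\nu(z)\in[0,M^5].$$

Thus $\sum\Gamma(\varphi)\lesssim M^5$. Each term is nonnegative, and in a regular iteration it is at least $I/50$, by Claim 1 and $\rho_i\ge w_i^2$. □

### C. Groups That Never Rejoin

**Theorem 1.** *Suppose that points in different connected components of the neighbor graph never lie in a common component later. Then the process (1) stops within $O(M^3)$ iterations.*

**Proof.** By Schoenberg's theorem [13], if $f(0)=0$ and $f'$ is completely monotone, then $f(|y-z|^2)=\|e(y)-e(z)\|^2$ for some map $e$ into a Hilbert space. Take $f(s)=\sqrt{1+s}-1$.

Choose a component with at least two points at the last time one exists. At each earlier time its ancestors lie in one component, all of whose points are active. Let $\nu$ be the measure of that component, and put

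$$\Psi=\min_h\int\|e(y)-h\|^2d\nu(y)\le M^3.$$

The minimizer $h$ is the $\nu$-mean of $e$. Hence $\varphi=\|e-h\|^2$ differs by a constant from $(\psi*\nu)/\nu(R^d)$, and Lemma 2 applies to the component with $\Lambda=1$. By Claim 1, $\Gamma(\varphi)\ge1/50$ in regular iterations.

The next component is contained in the image of the present one, so the increment of $\Psi$ is at most $\int\varphi\,d(\nu'-\nu)$. The component's values of $E$, $Q$, and $V'-V$ are at most those of the whole data, the last by (3). The errors in (4) therefore sum to $O(M^3)$, and the theorem follows. □

The hypothesis always holds on the line, so the example of [10] shows that this order is optimal.

## III. Stress in One Iteration

### A. Local Quantities

**Definition 2.** *For a cell $Z$, let $Z^*$ be the set of positions within distance 5 of $Z$. Put*

$$A_Z=\sum_{x_i\in Z^*}\sum_ja_{ij}(x_j-x_i)(x_j-x_i)^T,\qquad B_Z=\sum_{x_i\in Z^*}\sum_{j\ne i}b_{ij},\qquad u_Z=\sum_{x_i\in Z^*}w_i|v_i|.$$

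*The* stress *is $\sigma=\max_Z\operatorname{tr}A_Z$. Let $J_Z$ be the sum of the principal $2\times2$ minors of $A_Z$, and put $P_Z=J_Z+B_Z+u_Z^2$.* □

The number $J_Z$ measures the failure of collinearity. If $a\,yy^T$ and $\tilde a\,zz^T$ are two terms of $A_Z$, then $J_Z\ge a\tilde a|y\wedge z|^2$.

**Claim 2.** The following hold.

1) $\sum B_Z\lesssim B$, $\sum u_Z\lesssim F$, and $\sum u_Z^2\lesssim Q$.

2) Suppose some points lying in one cell inside $Z^*$ have total weight $\mu$ and largest weight $w$. Then $\mu\le w+2\sqrt{B_Z}$.

**Proof.** The sets $Z^*$ have bounded overlap, and each meets $O(1)$ cells. Within one cell, Cauchy–Schwarz gives $(\sum w_i|v_i|)^2\le\sum p_i|v_i|^2$. Together with $w_i\le p_i$, this proves 1). For 2), note that $(\mu-w)^2\le\sum_{i\ne l}w_iw_l\le\frac43B_Z$. □

### B. Bounds on the Stress

We use the planar case of Serre's compensated integrability inequality [14]: *a smooth, compactly supported field $\mathcal A$ of positive semidefinite symmetric $2\times2$ matrices on $R^2$ satisfies*

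$$\int\det\mathcal A\le C\Big(\int|\operatorname{Div}\mathcal A|\Big)^2,\tag{6}$$

*where the divergence is taken row by row and $C$ is an absolute constant.* The idea of applying such inequalities to tensors carried by line segments comes from his work on hard spheres [15].

**Lemma 4.** *We have $\sigma\lesssim F$ and $\sum_ZP_Z\lesssim F^2+B$.*

**Proof.** For $z\in Z$, (2) gives $\operatorname{tr}A_Z\lesssim\Gamma(\psi(\cdot-z))\le2F$. By Claim 2, it remains to show that $\sum J_Z\lesssim F^2$.

Let $\pi$ be the projection on a coordinate plane and $y_i=\pi x_i$. Fix a smooth compactly supported $\chi\ge0$ that is at least 1 on the disk of radius 8, and set

$$\mathcal A(y)=\sum_{i,j}a_{ij}(y_j-y_i)(y_j-y_i)^T\int_0^1\chi\big(y-y_i-s(y_j-y_i)\big)\,ds.$$

Integration in $s$ gives $\operatorname{Div}\mathcal A=2\sum_i\chi(y-y_i)\,p_i\,\pi v_i$, whose $L^1$ norm is $O(F)$.

By bounded overlap, $\mathcal A(y)$ dominates a fixed positive multiple of $\sum\pi A_Z\pi^T$, summed over the cells with $\operatorname{dist}(y,\pi Z)\le1$. The determinant is monotone and superadditive on positive semidefinite matrices. So (6) yields $\sum_Z\det(\pi A_Z\pi^T)\lesssim F^2$. Sum over the coordinate planes. □

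**Lemma 5.** *In a regular iteration, let $\mathcal U$ contain all attached points. Then*

$$B\le\sum_{i\ \rm active}\big(p_i-w_i^2\,1_{\mathcal U}(i)\big)\lesssim M\sigma,\tag{7}$$

$$\sigma\lesssim F\lesssim\sqrt{I(\mathcal U)Q}+MQ.\tag{8}$$

**Proof.** The sum in (7) is $\sum_{i\ne j}a_{ij}$ plus the inertia of the active points outside $\mathcal U$. Those points have a neighbor at distance at least $0.01$, so each has weight $O(\sigma)$, and their inertia is $O(M\sigma)$.

Pairs with $r_{ij}>1/2$ contribute at most $4E\le4M\sigma$, since at most $M$ cells are occupied. In each remaining pair, one point has a neighbor farther than $1/2$, by Claim 1. The points of this kind within distance $1/2$ of a given point have total weight at most $4\sigma$. These pairs therefore contribute at most $8M\sigma$, which proves (7).

By Cauchy–Schwarz, (7), and Lemma 4, $F^2\lesssim Q\,(I(\mathcal U)+MF)$. This implies (8). □

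Taking for $\mathcal U$ the active points, and using (5) and Cauchy–Schwarz twice, we obtain

$$\sum_{\rm regular}\sigma\lesssim M^{7/2},\qquad\sum_{\rm regular}\sqrt{M\sigma Q}\lesssim M^{13/4}.\tag{9}$$

## IV. The Cost of an Attachment

### A. One Point

The next lemma lists the ways in which a point $j$ can approach a point $c$. One of them makes a jump, or a substantial weight moves while $P_Z$ is large, or $j$ travels while both $\operatorname{tr}A_Z$ and $B_Z$ are large.

**Lemma 6.** *There is $\eta>0$, depending only on $d$, with the following property. Suppose that over consecutive regular iterations $r_{cj}$ falls from above 1 to below $0.01$. Write $w=w_c$, let $Z$ denote the current cell of $x_c$, and call an iteration* close *if $0.01\le r_{cj}\le1$. Then at least one of the following holds.*

1) *In some iteration, $s_{cj}+a_{cj}(|v_c|^2+|v_j|^2)\ge\eta w$.*

2) *The sum of $u_Z$ over the close iterations with $P_Z\ge\eta w^2$ is at least $\eta w$.*

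3) *The sum of $|v_j|$ over the close iterations with $\min(\operatorname{tr}A_Z,B_Z)\ge\eta w^2$ is at least $\eta$.*

**Proof.** Otherwise there is a sequence of runs violating all three statements, with $\eta=\alpha^4\to0$. The symbol $o(1)$ refers to this sequence. Write $y=x_j-x_c$, $r=|y|$, and $e=y/r$.

Since 1) fails, $|v_c|,|v_j|\le\alpha^2$ whenever $r\le1$, and $r>1$ implies $r'^2>1-\eta$. So there is an interval $\mathcal T$ of iterations with $0.01\le r\le0.1$ that begins with $r\ge0.09$ and ends with $r\le0.02$. Call a time in $\mathcal T$ *plain* if $P_Z<\eta w^2$.

*Step 1: the data at a plain time.* Call a point *large* if its weight is at least $\alpha w$. By Claim 2, the neighbors of $j$ that are not large have total weight $O(\alpha w)$. Since $B_Z<\alpha^4w^2$, two distinct large points within distance 2 of $x_c$ are at least $1-o(1)$ apart.

Let $l\ne c$ be a large neighbor of $j$. The inequality

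$$\alpha w^2\,|y\wedge(x_l-x_j)|^2\le J_Z<\alpha^4w^2$$

shows that $x_l-x_c=\xi e+o(1)$, where $\xi=\langle x_l-x_c,e\rangle$. We have $|\xi|\ge1-o(1)$ and $|\xi-r|\le1$, so $1-o(1)\le\xi\le1.1$. Thus $x_l$ is within $0.11$ of $x_c+e$, and there is at most one such $l$.

The weighted mean of the large neighbors of $j$ is $m(x_j)+O(\alpha)=x_j+o(1)$. As $r\ge0.01$, such an $l$ must exist. We call it the *partner*. With $\lambda=w_l/(w+w_l)$ we get

$$\lambda-o(1)\le r\le1.1\lambda+o(1),\tag{10}$$

and in particular $w_l\ge w/200$.

*Step 2: an interval in which $j$ moves but little weight does.* Call $[\tau_1,\tau_2]\subset\mathcal T$ a *gap* if no plain time lies strictly between its ends. A plain iteration has $u_Z<\alpha^2w$, and 2) fails. So every gap satisfies

$$\sum_{\tau_1\le t<\tau_2}u_Z\le2\alpha^2w.\tag{11}$$

We claim that $|y(\tau_2)-y(\tau_1)|\ge0.001$ for some gap. Suppose not. Between consecutive plain times, $e$ then changes by at most $0.2$, while $c$ and the old partner move by $o(1)$, by (11). At the later time the old and new partners are large points less than $1/2$ apart, so they coincide. Hence $\lambda$ is the same at all plain times.

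Plain times exist, for otherwise $\mathcal T$ itself would be a suitable gap. The first has $r\ge0.089$ and the last has $r\le0.021$. This contradicts (10) and proves the claim.

Fix such a gap, and translate so that $x_c(\tau_1)=0$. During the gap $c$ moves by $o(1)$. So $j$ is displaced by at least $0.0005$, in steps of length $o(1)$.

*Step 3: the surrounding weight sits at a bounded number of sites.* Call a point *restless* if its path during the gap meets the ball of radius 3 about the origin and has diameter greater than $\alpha$. All shifts have length at most one. A restless point therefore travels at least $\alpha/2$ in shifts that begin in $Z^*$. By (11), the restless points have total weight at most $4\alpha w$.

Since 3) fails and $j$ travels farther than $\eta$, some time $\tau$ in the gap has $\min(\operatorname{tr}A_Z,B_Z)<\eta w^2$. At that time consider the $O(1)$ occupied cells meeting the ball of radius 2 about $x_c$. Within a cell $r_{il}^2\le1-r_{il}^2$, so each of them has $\sum w_iw_lr_{il}^2\le\eta w^2$. If $z_k$ is the weighted mean of the $k$th cell, Cauchy–Schwarz gives $\sum w_i|x_i-z_k|\le\alpha^2w$ in that cell.

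Let $G_k$ consist of its points that are within $\alpha$ of $z_k$ and are not restless, and discard empty groups. Throughout the gap, the points of $G_k$ stay within $2\alpha$ of $z_k$. Moreover, the neighbors of $j$ that belong to no group always have total weight $O(\alpha w)$.

*Step 4: passage to the limit.* Choose a subsequence along which the number of groups is constant and the sites $z_k$ converge. Arrange also that, for every nonempty index set $K$, the weighted mean of $\bigcup_{k\in K}G_k$ at time $\tau$ tends to a limit $z_K$. Finally, let the set of positions of $j$ during the gap converge in the Hausdorff metric to a set $L$. By Step 2, $L$ is connected and has more than one point.

For $x\in L$, using the limiting sites, put

$$K_0=\{k:|x-z_k|<1\},\qquad K_1=\{k:|x-z_k|=1\}.$$

Consider positions of $j$ tending to $x$. Its neighbors eventually include all the groups in $K_0$ and meet no group outside $K_0\cup K_1$. Their total weight is at least $w$, and $v_j\to0$. Hence $x$ is a convex combination of $z_{K_0}$ (omitted if $K_0$ is empty) and the sites in $K_1$.

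If $K_1$ is empty, then $x=z_{K_0}$. Otherwise let $H$ be the affine hull of the sites in $K_1$. The equations $|x-z_k|=1$ determine the projection of $x$ on $H$ and its distance from $H$. Also, $x$ lies in the affine hull of $H$ and $z_{K_0}$, in which $H$ has codimension at most one. Each pair $(K_0,K_1)$ thus allows at most two points $x$. So $L$ is finite, a contradiction. □

### B. Many Points

**Lemma 7.** *Let $U>0$. Suppose the iterations $t_0\le t<t_1$ are regular, and that in each of them the attached points have inertia at most $3U$ and $B\lesssim U^{3/2}/M$. Let $\mathcal C$ be a set of points of weight at least $U/M$, each inactive at time $t_0$ and attached at some time in $(t_0,t_1]$. If $I(\mathcal C)\ge U$, then*

$$V(t_1)-V(t_0)\gtrsim U^{3/4}M^{-1/2}.\tag{12}$$

**Proof.** Put $\Delta=V(t_1)-V(t_0)$ and $Y=I(\mathcal C)$. For each $c\in\mathcal C$, choose a point $j(c)$ that comes closer than $0.01$ to it, and an alternative of Lemma 6 that holds. This splits $Y$ as $Y_1+Y_2+Y_3$.

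By Lemma 1, the points with the first alternative have total weight $O(\Delta)$. So $Y_1\lesssim\Delta^2$.

In an iteration that is close for some $c\in\mathcal C$, we have $\sigma\gtrsim w_c\ge U/M$. Then (8) forces $Q\gtrsim U/M^2$, and therefore

$$\sigma\lesssim F\lesssim MQ,\qquad B\lesssim\sqrt U\,MQ.\tag{13}$$

For $Y_2$, fix such an iteration. In each cell $Z$, consider the points $c\in\mathcal C$ for which the iteration is close and $P_Z\ge\eta w_c^2$. Let $\mu_Z$ be their total weight and $w_Z$ their largest weight, both zero if there are none. We have $\sum w_Z^2\le Y$, and $\sum w_Z^2\lesssim F^2+B$ by Lemma 4. Claim 2 and (13) now give

$$\sum_Z\mu_Z^2\lesssim\min(Y,F^2)+B\le\sqrt Y\,F+B\lesssim\sqrt Y\,MQ.$$

Since $\sum u_Z^2\lesssim Q$, it follows that

$$\eta Y_2\le\sum_t\sum_Z\mu_Zu_Z\lesssim M^{1/2}Y^{1/4}\sum_tQ\lesssim M^{1/2}Y^{1/4}\Delta.$$

For $Y_3$, let $\mathcal C_t$ consist of the $c\in\mathcal C$ for which iteration $t$ is close and $\min(\operatorname{tr}A_Z,B_Z)\ge\eta w_c^2$. Applied cell by cell, Claim 2 gives $I(\mathcal C_t)\lesssim B\lesssim U^{3/2}/M$. Each $c\in\mathcal C_t$ also satisfies

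$$w_c\le w_c^2M/U\lesssim\sigma M/U\lesssim M^2Q/U.$$

Thus $\sum_{\mathcal C_t}w_c^3\lesssim\sqrt U\,MQ$. As $j(c)$ is a neighbor of $c$, we have $\sum_{\mathcal C_t}w_c|v_{j(c)}|^2\le Q$. By Cauchy–Schwarz,

$$\eta Y_3\le\sum_t\sum_{c\in\mathcal C_t}w_c^2|v_{j(c)}|\lesssim M^{1/2}U^{1/4}\Delta.$$

Altogether $Y\lesssim\Delta^2+M^{1/2}Y^{1/4}\Delta$. Since $U\le Y\le M^2$, this implies (12). □

## V. Termination

### A. Slow Iterations

**Definition 3.** *An iteration is* slow *if it is regular, has an active point, and satisfies $Q\le M^{-4/3}$. Its* level *is the power of two $U$ with $U/2<I\le U$. The number of slow iterations of level $U$ is $T_U$.* □

A slow iteration has $\sigma\ge1/4$ by Claim 1, and $\sigma\lesssim\sqrt U M^{-2/3}+M^{-1/3}$ by (8). For large $M$ the last term can be absorbed. Together with (7), this gives

$$M^{4/3}\lesssim U\le2M^2,\qquad B\lesssim M\sigma\lesssim M^{1/3}\sqrt U\lesssim U^{3/2}/M.\tag{14}$$

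**Lemma 8.** *For every level $U$, $T_U\lesssim M^{13/4}U^{1/8}$.*

**Proof.** We cover the slow iterations of level $U$ by disjoint time intervals, called windows. We then count the windows, and the slow iterations in each.

*Number of windows.* There are at most $M$ maximal sequences of consecutive regular iterations. Cut each after its last slow iteration of level $U$, and drop it if it has none. In a regular iteration $B'-B=V'-V\ge0$. So by (14), $B\lesssim U^{3/2}/M$ throughout what remains.

A window begins at the first slow iteration $t_0$ of level $U$ not yet covered. Let $\mathcal U(t)$ consist of the points of weight less than $U/M$, the points active at $t_0$, and the points attached at some time in $[t_0,t]$. The first two classes have inertia at most $U$ each. The window is $[t_0,t_1)$, where $t_1$ is the first time with $I(\mathcal U(t_1))>3U$, or the time at which the cut sequence is completed, whichever is earlier.

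In the former case, Lemma 7 applies to the points of $\mathcal U(t_1)$ outside the first two classes. Since $V\le M^2$, the number of windows is

$$O\big(M+M^{5/2}U^{-3/4}\big)=O\big(M^{5/2}U^{-3/4}\big).\tag{15}$$

*Iterations in a window.* Fix a window and put $\mathcal U=\mathcal U(t_1-1)$. This set has inertia at most $3U$ and contains the attached points of every iteration in the window.

Fix a smooth nondecreasing function $h$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. For a parameter $D\ge3$, let $\psi_D=D\,h(\psi/D)$. Then $0\le\psi_D\lesssim D$, the first two derivatives of $\psi_D$ are $O(1)$, and its Hessian is bounded below by $-O(1/D)$. It agrees with $\psi$ on the ball of radius 2. Put

$$\varphi=\sum_{l\in\mathcal U}w_l^2\,\psi_D(\cdot-x_l),\qquad\Phi=\sum_{k\in\mathcal U}w_k^2\,\varphi(x_k),$$

so that $0\le\Phi\lesssim U^2D$ and $|\nabla\varphi|\lesssim U$. Taylor's formula gives

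$$\Phi'-\Phi\le2\sum_{k\in\mathcal U}w_k^2\langle\nabla\varphi(x_k),v_k\rangle+O(UQ).$$

Replace the coefficients $w_k^21_{\mathcal U}(k)$ by $p_k$ for all points $k$. By (7) and Cauchy–Schwarz, this costs $O(U\sqrt{M\sigma Q})$. By (2), the main term becomes $-\Gamma(\varphi)$.

Let $I^*$ be the inertia of the active points of $\mathcal U$. The proof of Claim 1 and the lower bound on the Hessian give $\Gamma(\varphi)\ge I^*/50-O(UE/D)$. Hence

$$I^*/50\le\Phi-\Phi'+O\Big(U\big(E/D+Q+\sqrt{M\sigma Q}\big)\Big).\tag{16}$$

In a slow iteration of level $U$, (7) and (14) give $I-I^*\lesssim M^{1/3}\sqrt U\lesssim M^{-1/3}U$. So $I^*\ge U/4$ there, for large $M$.

Sum (16) over all iterations of all windows and divide by $U$. By (15), (5), and (9),

$$T_U\lesssim M^{5/2}U^{1/4}D+M^4/D+M^{13/4}.$$

Choose $D=M^{3/4}U^{-1/8}$, which exceeds 3 for large $M$. □

### B. The Bound

**Theorem 2.** *For every $d$ there is a constant $C_d$ such that the flat-kernel blurring process, started from any finite data set in $R^d$ with weights at least 1 and total weight at most $M$, reaches a fixed point within $C_dM^{31/9}$ iterations. In particular, $N$ equally weighted points need at most $C_dN^{31/9}$ iterations.*

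**Proof.** We count the iterations that have an active point. Fewer than $M$ are irregular, and by (5) only $O(M^{10/3})$ have $Q>M^{-4/3}$. The rest are slow. Lemma 8 and the last bound in (5) give

$$T_U\lesssim\min\big(M^{13/4}U^{1/8},\,M^5/U\big).$$

Both expressions equal $M^{31/9}$ at $U=M^{14/9}$. The sum over powers of two is geometric on either side of this value, so $\sum T_U\lesssim M^{31/9}$. □

**Remark 1.** The constant $C_d$ is not explicit, because Lemma 6 is proved by compactness. Theorem 2 therefore makes no claim when $d$ grows with $N$, a setting in which the bound of [8] still applies. □

## VI. Concluding Remarks

For the flat kernel in fixed dimension, the termination time is bounded in terms of the weights alone, with exponent $31/9$. The proof uses the exact merging of points with equal neighborhoods, and it does not cover the nonflat kernels allowed in [2].

The cubic bound conjectured in [10] remains open. By Theorem 1, a counterexample in fixed dimension would have to contain separated groups that rejoin. One place to look for a further improvement is Lemma 7. If the cost in (12) could be raised to $U^{1/2}$, which is what the jumps alone require, the same argument would give the exponent $17/5$.
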